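\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A short proof of the convergence of OT-Flow to optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
OT-Flow is a generative model in which the terminal constraint of dynamic optimal transport (OT) is replaced by a Kullback--Leibler (KL) penalty with weight $\alpha$. Jing and Li showed that its functional $\Gamma$-converges to the OT functional as $\alpha\to\infty$, and that its minimizers converge along subsequences. We give a short proof of this theorem for arbitrary initial and target measures. The OT functional is a supremum of explicit continuous affine functionals, and each of these lies below the OT-Flow functional up to an error $O(1/\alpha)$. Both parts of the theorem follow directly. The proof uses neither the lower semi-continuity of the KL divergence nor any regularity in time. We also derive their large data limit from the classical uniform law of large numbers.
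\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} OT-Flow; $\Gamma$-convergence; Benamou--Brenier functional\\
\textbf{\textit{Mathematics Subject Classification:}} 49Q22; 49J45; 68T07}

\section{Introduction}

Continuous normalizing flows \cite{Chen} are generative models that carry a data distribution $\rho_0$ to a reference distribution $\rho_1$ along a learned velocity field $v$. Many fields accomplish this, and Finlay et al.\ \cite{Finlay} and Onken et al.\ \cite{Onken} proposed to favor those with small kinetic energy. Up to normalization, the resulting OT-Flow model minimizes
\begin{equation}\label{eq:cost}
\frac12\int_0^T\!\!\int_D |v|^2\rho\,dx\,dt+\alpha\,\KL[\rho(\cdot,T)\|\rho_1]
\end{equation}
subject to $\partial_t\rho+\nabla\cdot(\rho v)=0$ and $\rho(\cdot,0)=\rho_0$, with no flux through $\partial D$. Replacing the penalty by the constraint $\rho(\cdot,T)=\rho_1$ gives the dynamic optimal transport (OT) problem of Benamou and Brenier \cite{BB}.

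The relation between the two problems for large $\alpha$ was considered by Tong et al.\ \cite{Tong}. Jing and Li \cite[Theorem 3.1]{JL}, building on \cite{Xiong}, established $\Gamma$-convergence and subsequential convergence of the minimizers. This is the theorem we reprove. (Our references to \cite{JL} concern its arXiv version of March 2024.) Similar limits have since been obtained for bi-causal transport \cite{Cao} and for mean-field control with a Sinkhorn penalty \cite{BM}.

The proof in \cite{JL} rests on the closedness of the working spaces, the representation and lower semi-continuity of the kinetic energy, the lower semi-continuity of the KL divergence, and a comparison of sequential and topological $\Gamma$-limits. Its last step can be shortened by the classical fact that an increasing sequence of lower semi-continuous functionals $\Gamma$-converges to its supremum \cite[Chap.~5]{DM}. This shortcut still requires the lower semi-continuity of every penalized functional. For that one needs the dual formula for the KL divergence, or a substitute, and the continuity of the terminal distribution under weak convergence in space-time.

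We avoid these requirements by comparing the penalized functionals directly with the Lagrangian of the \emph{limit} problem. An elementary inequality between real numbers shows that they dominate it up to $O(1/\alpha)$ for each choice of test functions. Conversely, any pair of measures at which the Lagrangian is bounded above is an admissible transport, with energy at most that bound. These two facts give the $\Gamma$-convergence, the compactness of the minimizers, and the admissibility and optimality of their limits. No theorem on $\Gamma$-convergence, entropy or optimal transport is invoked.

The ingredients are classical, and our contribution is the shorter route. The Lagrangian is a form of the one in \cite{BB}. Defining the kinetic energy by duality and recovering the velocity from the Riesz theorem are standard; see \cite{Brenier}, \cite[Chap.~8]{AGS} and \cite[Proposition 5.18]{San}. Our entropy inequality is a crude form of Pinsker's, and comes from the easy half of the Donsker--Varadhan formula \cite{DV}. Fixing dual test functions to obtain a $\Gamma$-liminf bound is also a known technique; see for instance \cite[Theorem 6.5]{BL}.

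Section \ref{sec:setup} fixes the notation, and Section \ref{sec:main} proves the main theorem. For completeness, Section \ref{sec:data} treats the second theorem of \cite{JL}, on the large data limit, by a classical argument. Section \ref{sec:dis} contains concluding remarks.

\section{Setup and notations}\label{sec:setup}

Let $D\subset\R^d$ be a bounded domain with smooth boundary. As in \cite{JL}, we treat $D$ as a compact set, so it includes its boundary. Put $Q=D\times[0,T]$ and fix arbitrary probability measures $\rho_0,\rho_1\in\mathcal P(D)$.

Let $Z$ be the set of pairs $w=(\rho,m)$ of finite Borel measures on $Q$, where $\rho$ is nonnegative and $m$ is $\R^d$-valued. We give $Z$ the weak topology, generated by integration against continuous functions, and denote convergence by $\Rightarrow$. The total variation norm is $\|\cdot\|$. The working spaces of \cite{JL} consist of measurable curves of measures on $D$:
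\[
X=\big\{\rho=\rho(t)\,dt:\ \rho(t)\in\mathcal P(D)\big\},\qquad
Y=\Big\{m=m(t)\,dt:\ \int_0^T\|m(t)\|\,dt<\infty\Big\}.
\]
The admissible set $\cH$ consists of the pairs $w=(\rho,m)\in X\times Y$ for which some $\mu_w\in\mathcal P(D)$ satisfies
\begin{equation}\label{eq:CE}
\int_Q\partial_t\varphi\,d\rho+\int_Q\nabla\varphi\cdot dm
=\int_D\varphi(\cdot,T)\,d\mu_w-\int_D\varphi(\cdot,0)\,d\rho_0
\qquad\text{for all }\varphi\in C^1(Q).
\end{equation}
This is the continuity equation with initial value $\rho_0$ and no flux through the boundary. Test functions independent of $t$ determine $\mu_w$ uniquely. It is the terminal distribution, written $\rho(\cdot,T)$ in \eqref{eq:cost}.\footnote{The displayed definition of $\cH$ in \cite{JL} has $\rho_1$ in place of $\mu_w$, although the endpoint is free in the OT-Flow problem (3.2) there. We keep it free. The proof of Theorem \ref{thm:main} also applies word for word to the smaller set $\{w\in\cH:\mu_w=\rho_1\}$.} The set $\cH$ carries the topology induced by $Z$.

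The kinetic energy of $(\rho,m)\in X\times Y$ is $A(\rho,m)=\int_0^T\mathscr B_2(\rho(t),m(t))\,dt$, where
\[
\mathscr B_2(\sigma,j)=\sup\Big\{\int_D a\,d\sigma+\int_D b\cdot dj:\ (a,b)\in C(D;\R\times\R^d),\ a+\tfrac12|b|^2\le0\Big\}.
\]
We need only two immediate consequences of this definition:
\begin{align}
A(\rho,m)&\ge\int_Q b\cdot dm-\frac12\int_Q|b|^2\,d\rho &&\text{for } b\in C(Q;\R^d),\label{eq:Alow}\\
A(\rho,v\rho)&\le\frac12\int_Q|v|^2\,d\rho &&\text{for } v\in L^2(\rho;\R^d).\label{eq:Aup}
\end{align}
For the first, choose $a=-\frac12|b|^2$ at each time. For the second, note that $v\rho=v(\cdot,t)\rho(t)\,dt$ belongs to $Y$, and that $a+b\cdot v\le\frac12|v|^2$ whenever $a+\frac12|b|^2\le0$.

For $\mu,\nu\in\mathcal P(D)$, set $\KL[\mu\|\nu]=\int f\log f\,d\nu$ if $\mu=f\nu$, and $\KL[\mu\|\nu]=+\infty$ if $\mu\not\ll\nu$. The OT-Flow functional with weight $\alpha>0$ and the OT functional are defined on $\cH$ by
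\[
F_\alpha(w)=A(w)+\alpha\,\KL[\mu_w\|\rho_1],\qquad
F_\infty(w)=\begin{cases}A(w)&\text{if }\mu_w=\rho_1,\\+\infty&\text{otherwise.}\end{cases}
\]
A point is \emph{feasible} for a functional if the functional is finite there.

\begin{definition}
Functionals $f_\alpha$ on a topological space $\Gamma$-converge to $f$ if, at every point $w$,
\[
\sup_U\,\liminf_{\alpha\to\infty}\,\inf_U f_\alpha=\sup_U\,\limsup_{\alpha\to\infty}\,\inf_U f_\alpha=f(w),
\]
where $U$ runs through the neighborhoods of $w$.
\end{definition}

Besides the Riesz representation theorem in Hilbert space, we use two textbook facts. A sequence in $Z$ that is bounded in total variation has a weakly convergent subsequence (Banach--Alaoglu). A nonnegative measure on $Q$ whose time marginal is Lebesgue measure belongs to $X$ (disintegration, \cite[Theorem 5.3.1]{AGS}).

\section{Convergence of OT-Flow to the optimal transport problem}\label{sec:main}

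For $b\in C(Q;\R^d)$ and $\varphi\in C^1(Q)$, define on all of $Z$
\[
\Lambda_{b,\varphi}(\rho,m)=\int_Q\Big(\partial_t\varphi-\frac12|b|^2\Big)d\rho+\int_Q(\nabla\varphi+b)\cdot dm
+\int_D\varphi(\cdot,0)\,d\rho_0-\int_D\varphi(\cdot,T)\,d\rho_1.
\]
The last two terms are constants, so $\Lambda_{b,\varphi}$ is continuous by the definition of the weak topology. We compare it first with $F_\alpha$ and then with $F_\infty$.

\subsection{Affine bounds for the functionals}

\begin{lemma}\label{lem:lower}
If $\alpha>0$ and $\alpha\ge\|\varphi\|_\infty$, then
\[
\Lambda_{b,\varphi}-\frac{\|\varphi\|_\infty^2}{\alpha}\ \le\ F_\alpha\ \le\ F_\infty\qquad\text{on }\cH.
\]
\end{lemma}

\begin{proof}
The second inequality holds because $\KL[\rho_1\|\rho_1]=0$. For the first, \eqref{eq:CE} and \eqref{eq:Alow} give
\begin{equation}\label{eq:residual}
\Lambda_{b,\varphi}(w)\le A(w)+\int_D\varphi(\cdot,T)\,d(\mu_w-\rho_1).
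\end{equation}
It therefore suffices to show that, for $\mu,\nu\in\mathcal P(D)$ and Borel $g$ with $|g|\le\alpha$,
\begin{equation}\label{eq:entropy}
\int_D g\,d(\mu-\nu)\le\alpha\,\KL[\mu\|\nu]+\frac{\|g\|_\infty^2}{\alpha}.
\end{equation}
We may assume $\mu=f\nu$. For real numbers $f\ge0$ and $|u|\le1$,
\[
fu\le f\log f-f+e^u\le f\log f-f+1+u+u^2 .
\]
Here the first step is $1+s\le e^s$ with $s=u-\log f$, and is trivial if $f=0$. Setting $u=g/\alpha$, integrating against $\nu$ and multiplying by $\alpha$ gives \eqref{eq:entropy}.
\end{proof}

The next lemma applies to every pair in $Z$. For this reason we never need to know whether $X$, $Y$ or $\cH$ is closed.

\begin{lemma}\label{lem:upper}
Let $w=(\rho,m)\in Z$ and $S\in\R$. If $\Lambda_{b,\varphi}(w)\le S$ for all $b$ and $\varphi$, then $w\in\cH$ and $F_\infty(w)\le S$.
\end{lemma}

\begin{proof}
Take $b=0$. The map $\varphi\mapsto\Lambda_{0,\varphi}(w)$ is linear and bounded above, so it vanishes. Thus $S\ge0$, and \eqref{eq:CE} holds with $\mu_w=\rho_1$. Choosing $\varphi(x,t)=\int_0^t h(s)\,ds$ gives $\int_Q h(t)\,d\rho=\int_0^T h(t)\,dt$ for every continuous $h$. The time marginal of $\rho$ is therefore Lebesgue measure, and $\rho\in X$.

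Now take $\varphi=0$ and replace $b$ by $sb$. We get $s\int_Q b\cdot dm-\frac{s^2}{2}\|b\|_{L^2(\rho)}^2\le S$ for all $s\in\R$, that is,
\[
\Big|\int_Q b\cdot dm\Big|\le\sqrt{2S}\,\|b\|_{L^2(\rho)}\qquad\text{for all }b\in C(Q;\R^d).
\]
By the Riesz theorem, there is $v\in L^2(\rho;\R^d)$ with $\|v\|_{L^2(\rho)}^2\le2S$ and $\int_Q b\cdot dm=\int_Q b\cdot v\,d\rho$ for all continuous $b$. Hence $m=v\rho\in Y$ and $w\in\cH$. Finally, \eqref{eq:Aup} gives $F_\infty(w)=A(w)\le S$.
\end{proof}

\subsection{$\Gamma$-convergence and convergence of the minimizers}

\begin{theorem}[Jing and Li {\cite[Theorem 3.1]{JL}}]\label{thm:main}
Let $\rho_0,\rho_1\in\mathcal P(D)$.
\begin{enumerate}[(i)]
\item $F_\alpha$ $\Gamma$-converges to $F_\infty$ on $\cH$ as $\alpha\to\infty$.
\item Suppose that $F_\infty$ has a feasible point. Let $\alpha_n\to\infty$, and let $w^n$ minimize $F_{\alpha_n}$ over $\cH$. Then a subsequence of $(w^n)$ converges weakly to some $w\in\cH$ that minimizes $F_\infty$. Moreover, $\min F_{\alpha_n}\to\min F_\infty$.
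\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $w\in\cH$. For every neighborhood $U$ of $w$ and every $\alpha$, we have $\inf_U F_\alpha\le F_\alpha(w)\le F_\infty(w)$. For the opposite bound, let $c<F_\infty(w)$ be real. By Lemma \ref{lem:upper}, there are $b$ and $\varphi$ with $\Lambda_{b,\varphi}(w)>c$. Then $U=\cH\cap\{\Lambda_{b,\varphi}>c\}$ is a neighborhood of $w$, and Lemma \ref{lem:lower} gives
\[
\inf_U F_\alpha\ge c-\frac{\|\varphi\|_\infty^2}{\alpha}\qquad\text{for all large }\alpha.
\]
Let $\alpha\to\infty$ and then $c\uparrow F_\infty(w)$.

(ii) As $\alpha\to\infty$, the numbers $\inf F_\alpha$ increase to a limit $V\le\inf F_\infty<\infty$. By Lemma \ref{lem:lower},
\begin{equation}\label{eq:key}
\Lambda_{b,\varphi}(w^n)\le V+\frac{\|\varphi\|_\infty^2}{\alpha_n}\qquad\text{whenever }\alpha_n\ge\|\varphi\|_\infty.
\end{equation}
Write $w^n=(\rho^n,m^n)$, so that $\|\rho^n\|=T$. Taking $\varphi=0$ and the supremum over $|b|\le1$ gives $\|m^n\|\le V+T/2$. Hence a subsequence converges weakly to some $w\in Z$. Passing to the limit in \eqref{eq:key} yields $\Lambda_{b,\varphi}(w)\le V$ for all $b$ and $\varphi$. By Lemma \ref{lem:upper}, $w\in\cH$ and
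\[
F_\infty(w)\le V\le\inf F_\infty.
\]
So $w$ is a minimizer and $V=\min F_\infty$.
\end{proof}

The proof of (i) also gives sequential $\Gamma$-convergence, since a sequence converging to $w$ eventually lies in $U$ and the constant sequence is a recovery sequence. In (ii) the minimizers $w^n$ are given, as they are in \cite{JL}. Their existence is a separate statement, which we prove in Appendix \ref{app}.

\section{Convergence of the Monte Carlo approximation}\label{sec:data}

This section is independent of the previous one. Fix $\alpha$ and a network architecture $v(x,t;\theta)$, with $\theta$ in a closed Euclidean ball $\Theta_R$ and with $v\cdot n=0$ on $\partial D$. We assume that $v$ and $\nabla_xv$ are continuous on $\R^d\times[0,T]\times\Theta_R$. This holds for $C^1$ activation functions, and so for the $C^2$ ones used in \cite{JL}. Let $z$ solve $\partial_tz=v(z,t;\theta)$ with $z(x,0)=x$. The loss at a sample $x\in D$ is
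\[
G_\theta(x)=\frac12|z(x,T)|^2+\frac d2\log(2\pi)+\int_0^T\Big(\frac1\alpha|v|^2-\nabla\cdot v\Big)(z(x,t),t;\theta)\,dt.
\]
Equip $\cG=\{G_\theta:\theta\in\Theta_R\}$ with the uniform norm. Given independent samples $X_1,X_2,\dots$ with law $\rho_0$, put
\[
\cE_N(G)=\frac1N\sum_{i=1}^NG(X_i),\qquad\cE(G)=\int_DG\,d\rho_0.
\]
The proof below is the usual uniform law of large numbers argument, as in Jennrich \cite{Jennrich}. It needs neither Lipschitz estimates for $G_\theta$ nor Wasserstein rates for empirical measures.

\begin{theorem}[Jing and Li {\cite[Theorem 4.1]{JL}}]
Almost surely, the following hold.
\begin{enumerate}[(i)]
\item $\cE_N$ $\Gamma$-converges to $\cE$ on $\cG$ as $N\to\infty$.
\item Each $\cE_N$ has a minimizer on $\cG$, and $\min\cE_N\to\min\cE$. For any choice of minimizers $G^N$, every subsequence of $(G^N)$ has a further subsequence that converges uniformly to a minimizer of $\cE$.
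\end{enumerate}
\end{theorem}

\begin{proof}
Since $v$ is tangent to the compact hypersurface $\partial D$, it generates a flow on $\partial D$. By uniqueness for ODEs, no other trajectory meets $\partial D$. Trajectories starting in $D$ thus stay in $D$ and exist on $[0,T]$. By continuous dependence on initial values and parameters, $(x,\theta)\mapsto G_\theta(x)$ is continuous on the compact set $D\times\Theta_R$. Hence $\theta\mapsto G_\theta$ is continuous into $C(D)$, and $\cG$ is compact.

The functionals $\cE_N$ and $\cE$ are $1$-Lipschitz, so they attain their minima. Put $\delta_N=\sup_{\cG}|\cE_N-\cE|$, and choose a finite $1/k$-net of $\cG$ for each $k\ge1$. By the strong law of large numbers, almost surely $\cE_N\to\cE$ at every point of every net. On this event $\limsup_N\delta_N\le2/k$ for all $k$, so $\delta_N\to0$.

It follows that $\inf_U\cE_N\to\inf_U\cE$ for every nonempty $U\subset\cG$. Since $\cE$ is continuous, this proves (i), and $U=\cG$ gives the convergence of the minima. Finally, $\cE(G^N)\le\min\cE+2\delta_N$, and the rest of (ii) follows by compactness.
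\end{proof}

\section{Concluding remarks}\label{sec:dis}

We have obtained the convergence of OT-Flow to optimal transport from two affine bounds. The geometry of $D$ played no part in Section \ref{sec:main} beyond compactness, and very little was asked of the KL divergence. Theorem \ref{thm:main} holds, with the same proof, for any terminal penalty $P:\mathcal P(D)\to[0,\infty]$ such that $P(\rho_1)=0$ and
\[
\varepsilon_\alpha(g):=\sup_{\mu\in\mathcal P(D)}\Big\{\int_Dg\,d(\mu-\rho_1)-\alpha P(\mu)\Big\}\longrightarrow0\quad\text{as }\alpha\to\infty,\qquad\text{for each }g\in C(D).
\]
One replaces the error $\|\varphi\|_\infty^2/\alpha$ by $\varepsilon_\alpha(\varphi(\cdot,T))$. Such a penalty need not be convex or lower semi-continuous. The limits $\alpha\to\infty$ and $N\to\infty$ have been taken separately, as in the two theorems of \cite{JL}, and we make no claim about a joint limit with growing networks.

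\appendix
\section{Existence of minimizers for finite $\alpha$}\label{app}

The following existence statement (compare \cite[Proposition 3.4]{JL}) is not used above. Since $F_\alpha\le F_\infty$, it shows that the minimizers in Theorem \ref{thm:main}(ii) always exist. We combine Lemma \ref{lem:upper} with the midpoint argument of Csisz\'ar \cite{Csiszar}.

\begin{proposition}
Let $0<\alpha<\infty$. If $F_\alpha$ has a feasible point, then it has a minimizer in $\cH$.
\end{proposition}

\begin{proof}
Take a minimizing sequence of feasible points $w^n=(\rho^n,m^n)$, with terminal distributions $\mu_n=f_n\rho_1$. The midpoint of $w^n$ and $w^k$ lies in $\cH$ and has terminal distribution $\bar\mu=(\mu_n+\mu_k)/2$. The energy $A$ is convex by its definition, so
\begin{align*}
\KL[\mu_n\|\bar\mu]+\KL[\mu_k\|\bar\mu]
&=\KL[\mu_n\|\rho_1]+\KL[\mu_k\|\rho_1]-2\,\KL[\bar\mu\|\rho_1]\\
&\le\frac1\alpha\big(F_\alpha(w^n)+F_\alpha(w^k)-2\inf F_\alpha\big)\longrightarrow0
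\end{align*}
as $n,k\to\infty$. Apply \eqref{eq:entropy} with $\nu=\bar\mu$, with $|g|\le1$, and with any $\beta\ge1$ in place of $\alpha$. This gives $\limsup_{n,k}\|\mu_n-\mu_k\|\le2/\beta$, so $(f_n)$ is Cauchy in $L^1(\rho_1)$. Also, $\|m^n\|\le A(w^n)+T/2$ by \eqref{eq:Alow}. Along a subsequence we therefore have $w^n\Rightarrow w\in Z$, and $f_n\to f$ in $L^1(\rho_1)$ and almost everywhere. Put $\mu=f\rho_1\in\mathcal P(D)$. Since $s\log s\ge-1/e$, Fatou's lemma gives
\[
\KL[\mu\|\rho_1]\le\liminf_n\KL[\mu_n\|\rho_1].
\]

Neither $\cH$ nor $A$ depends on the target $\rho_1$. We may thus use \eqref{eq:residual} and Lemma \ref{lem:upper} with $\mu$ as the target. Since $\mu_n\to\mu$, passing to the limit in \eqref{eq:residual} bounds all the corresponding affine functionals at $w$ by $\liminf_nA(w^n)$. The lemma then gives $w\in\cH$, $\mu_w=\mu$ and $A(w)\le\liminf_nA(w^n)$. Adding the two bounds yields $F_\alpha(w)\le\inf F_\alpha$.
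\end{proof}

\end{document}
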